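# Products of stochastically monotone idempotent copulas and a Cramér theorem for the Markov product

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastically monotone idempotents of the Markov product are the ordinal sums of the independence copula $\Pi$. We show that the uniform limits of their finite products are exactly the $2$-copulas that are totally positive of all orders. We then prove an analogue of Cramér's decomposition theorem: if a Gaussian copula with positive correlation is the Markov product of two such copulas, both factors are Gaussian. No finite order of total positivity suffices for this. Consequently, a Gaussian copula with correlation in $(0,1)$ is a limit of products of ordinal sums of $\Pi$, but not a finite or infinite product of them. Moreover, a real strong Markov process with continuous paths, whose initial and terminal values are continuous random variables with this copula, has the law of a Brownian motion up to a deterministic time change and time-dependent increasing transformations of space.

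## 1. Introduction

A basic way to understand a dependence structure is to decompose it into simpler steps. If continuous random variables $X,Z,Y$ form a Markov chain, and $A$ and $B$ are the copulas of $(X,Z)$ and $(Z,Y)$, then the copula of $(X,Y)$ is the Markov product
$$(A*B)(u,v)=\int_0^1\partial_2A(u,t)\,\partial_1B(t,v)\,\mathrm dt$$
of Darsow et al. (1992). Siburg and Strothmann (2021) studied this product for stochastically monotone copulas and proved that the idempotent ones are precisely the ordinal sums of $\Pi$. These describe very simple steps: the state is redrawn uniformly within certain disjoint intervals and left unchanged elsewhere.

A product of idempotents is in general no longer idempotent. We therefore ask *which copulas can be built from the stochastically monotone idempotents*, either approximately or exactly. Such products underlie the Markov-quantile process of Boubel and Juillet (2022), but we are not aware of a description of the dependence structures they produce.

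Theorem 3.6 settles the approximate problem. A copula is a uniform limit of finite products of ordinal sums of $\Pi$ if and only if it is totally positive of all orders. Total positivity of order two is a familiar dependence property; see Fuchs and Tschimpke (2023). The matrix input for our proof is the classical factorization theorem of Whitney (1952) and Loewner (1955), versions of which for stochastic matrices are due to Frydman and Singer (1979) and Goodman and Micchelli (1988).

That factorization suggests that every totally positive copula should be an exact, possibly infinite, product of idempotents. Our main result, Theorem 4.1, shows that this is false. Writing $G_\rho$ for the Gaussian copula with correlation $\rho\in(0,1]$, it states that
$$A*B=G_\rho\quad\Longrightarrow\quad A=G_\alpha,\quad B=G_\beta,\quad \alpha\beta=\rho$$
for all totally positive copulas $A$ and $B$. In particular, no nontrivial idempotent can be split off. When both steps consist in adding independent noise, the corresponding statement is the theorem of Cramér (1936). Here, no additive structure and no smoothness are assumed. Proposition 4.4 shows that all orders of total positivity are needed, and Theorem 4.5 determines the totally positive factorizations for all densities $f(x)e^{\kappa xy}g(y)$ with $\kappa>0$ that are positive on the whole plane.

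Finally, one-dimensional diffusions have totally positive transitions by Karlin and McGregor (1959). Diffusions that share their copulas at *all* pairs of times were studied by Bibbona et al. (2016). Theorem 5.6 shows that a Gaussian copula with correlation in $(0,1)$ at a *single* pair of times already forces the diffusion to be a transformed Brownian motion in between.

Section 2 fixes the notation and states the results we use. Section 3 determines the closed semigroup generated by the idempotents. Section 4 contains the decomposition theorem, and Section 5 applies it to infinite products and to diffusions.

## 2. Notation and preliminaries

The set $\mathcal C_2$ of $2$-copulas is compact in the uniform distance $d_\infty$, and pointwise convergence of copulas is uniform. We write $C^+(u,v)=\min(u,v)$ and $C^\top(u,v)=C(v,u)$. Lebesgue measure is denoted by $\lambda$, and the measure with distribution function $C$ by $\mu_C$.

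For $(U,V)\sim C$, the Markov operator $T_Cf(u)=\mathbb E(f(V)\mid U=u)$ is a contraction on $L^1([0,1])$. We have
$$\int_I T_C\mathbf 1_J\,\mathrm d\lambda=\mu_C(I\times J),\qquad T_{A*B}=T_A\circ T_B,\qquad (A*B)^\top=B^\top*A^\top,$$
and the Markov product is continuous in each factor separately; see Darsow et al. (1992) and Olsen et al. (1996).

A copula $C$ is stochastically increasing (decreasing) if $C(\cdot,v)$ is concave (convex) for every $v$, and stochastically monotone in either case. Let $\mathcal E$ be the set of ordinal sums of $\Pi$. Thus $E\in\mathcal E$ if there is a countable, possibly empty, family of disjoint open intervals such that $T_E$ replaces a function by its mean on each of them and leaves it unchanged elsewhere.

**Theorem 2.1** (Siburg and Strothmann, 2021, Theorems 5.1 and 4.2, Proposition 3.6).

1. *A $2$-copula is stochastically monotone and idempotent if and only if it belongs to $\mathcal E$.*
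2. *If $C$ is stochastically increasing, then $D*C\le C$ for every $D\in\mathcal C_2$.*
3. *If stochastically increasing copulas $B_n$ converge to $B$, then $\partial_1B_n(\cdot,v)\to\partial_1B(\cdot,v)$ almost everywhere for every $v$.*

Since $|A_n*B_n-A_n*B|(u,v)\le\|\partial_1B_n(\cdot,v)-\partial_1B(\cdot,v)\|_1$, the last assertion shows that the Markov product is jointly continuous on stochastically increasing copulas.

For a finite partition $\mathcal P$ of $[0,1]$ into intervals of positive length, $E_{\mathcal P}\in\mathcal E$ denotes the corresponding ordinal sum. For the partition into $n$ equal intervals we write $E^{(n)}$. Note that $T_{E^{(n)}}f\to f$ in $L^1$ for every $f\in L^1([0,1])$.

Let $\Phi$ be the standard normal distribution function. For $\rho\in[0,1]$, the Gaussian copula $G_\rho$ is the copula of a standard normal pair with correlation $\rho$. It satisfies $G_\alpha*G_\beta=G_{\alpha\beta}$. For $\rho<1$, the pair has a density of the form
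$$\gamma(x)\,e^{\kappa xy}\,\gamma(y),\qquad \kappa=\frac{\rho}{1-\rho^2},\quad \gamma>0. \tag{1}$$

Lastly, a matrix is *totally nonnegative* if all its minors are nonnegative. It is *bidiagonal* if its nonzero entries lie on the main diagonal and on one of the two adjacent diagonals. We need three classical facts, due to Schoenberg (1930), Whitney (1952) and Loewner (1955); see also Pinkus (2010).

**Theorem 2.2.** *Let $M$ be a totally nonnegative matrix.*

1. *For every real vector $x$, the vector $Mx$ has at most as many sign changes as $x$, zero entries being discarded.*
2. *$M$ is a limit of matrices all of whose minors are positive.*
3. *If $M$ is invertible, it is a finite product of nonnegative bidiagonal matrices with positive diagonal entries.*

## 3. Total positivity and products of idempotents

For intervals $I$ and $J$, we write $I<J$ if every point of $I$ is smaller than every point of $J$.

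**Definition 3.1.** A finite measure $\mu$ on $\mathbb R^2$ is *totally positive of order $r$* if
$$\det\big(\mu(I_i\times J_j)\big)_{i,j=1}^m\ge0$$
for all $m\le r$ and all intervals $I_1<\dots<I_m$ and $J_1<\dots<J_m$. It is *totally positive* if this holds for every $r$. We apply the same terms to a copula $C$ through $\mu_C$, and denote the set of totally positive copulas by $\mathcal C^{TP}$.

A distribution with continuous margins has one of these properties if and only if its copula does, because preimages of intervals under monotone maps are intervals.

**Example 3.2.** Suppose $\mu$ has a density $f(x)k(x,y)g(y)$ on a product of two intervals, where $f,g\ge0$ and $\det(k(x_i,y_j))\ge0$ for all increasing tuples of length at most $r$. Integrating this determinant shows that $\mu$ is totally positive of order $r$. The kernel $e^{xy}$ has this property for every $r$ (Karlin, 1968). By (1), $G_\rho$ is totally positive for $0\le\rho<1$.

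**Example 3.3.** The copula $(\Pi+C^+)/2$ is symmetric and stochastically increasing, but not totally positive of order two. Divide $[0,1]$ into thirds, and take the first two as $I_1,I_2$ and the last two as $J_1,J_2$. The determinant then equals $(1-4)/18^2$.

**Lemma 3.4.** *The set $\mathcal C^{TP}$ is compact, contains $\mathcal E$, and is closed under transposition and the Markov product. All its elements are stochastically increasing.*

*Proof.* Definition 3.1 is preserved under limits and transposition. Next, $C^+$ is totally positive. Indeed, for $i<i'$ and $j>j'$, one of the sets $I_i\cap J_j$ and $I_{i'}\cap J_{j'}$ is empty. Hence only the identity permutation contributes to $\det(\lambda(I_i\cap J_j))$.

For a partition $\mathcal P$ into intervals $H_1<\dots<H_n$, we have
$$\mu_{A*E_{\mathcal P}*B}(I\times J)=\sum_{k=1}^n\frac{\mu_A(I\times H_k)\,\mu_B(H_k\times J)}{\lambda(H_k)}.$$
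By the Cauchy–Binet formula, $A*E_{\mathcal P}*B$ is totally positive whenever $A$ and $B$ are. Taking $E_{\mathcal P}=E^{(n)}$ and letting $n\to\infty$ gives $A*B\in\mathcal C^{TP}$. Taking $A=B=C^+$ gives $E_{\mathcal P}\in\mathcal C^{TP}$. Every $E\in\mathcal E$ is a limit of copulas $E_{\mathcal P}$, obtained by keeping finitely many of its intervals and dividing the remainder finely. Thus $\mathcal E\subset\mathcal C^{TP}$.

Finally, let $C\in\mathcal C^{TP}$. Choose adjacent intervals $I_1<I_2$ of equal length $h$, and let $J_1=[0,v]$ and $J_2=(v,1]$. The determinant equals $h\,(\mu_C(I_1\times J_1)-\mu_C(I_2\times J_1))$. So the continuous function $C(\cdot,v)$ is midpoint concave, and hence concave. ∎

For the converse we use checkerboard copulas on variable grids. Let $M=(m_{ij})$ be a nonnegative $n\times n$ matrix with total sum one and with positive row and column sums. Partition $[0,1]$ into intervals $I_1<\dots<I_n$ whose lengths are the row sums, and into intervals $J_1<\dots<J_n$ whose lengths are the column sums. We denote by $C^\#(M)$ the copula that spreads the mass $m_{ij}$ uniformly over $I_i\times J_j$. It depends continuously on $M$.

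**Proposition 3.5.** *If $M$ is totally nonnegative and invertible with total sum one, then $C^\#(M)$ is a finite product of elements of $\mathcal E$.*

*Proof.* Suppose first that $M$ is bidiagonal, and let $\mathcal P=(I_i)$ and $\mathcal Q=(J_j)$ be its two partitions. The positions of its nonzero entries can be listed so that both indices are nondecreasing. Laying out consecutive intervals of lengths $m_{ij}$ in this order shows that $m_{ij}=\lambda(I_i\cap J_j)$. On the other hand, $E_{\mathcal P}*E_{\mathcal Q}$ has the density $\lambda(I_i\cap J_j)/(\lambda(I_i)\lambda(J_j))$ on $I_i\times J_j$. Therefore
$$C^\#(M)=E_{\mathcal P}*E_{\mathcal Q}. \tag{2}$$

In general, write $M=R_1\cdots R_N$ as in Theorem 2.2(3). The formula
$$\mathbb P(\xi_0=i_0,\dots,\xi_N=i_N)=R_1(i_0,i_1)\cdots R_N(i_{N-1},i_N)$$
defines a Markov chain on $\{1,\dots,n\}$ for which $(\xi_0,\xi_N)$ has the law $M$. Constant paths have positive probability, so the law of $\xi_k$ defines a partition $\mathcal P_k$ into $n$ intervals of positive length. The law $M_k$ of $(\xi_{k-1},\xi_k)$ is a bidiagonal matrix. The Chapman–Kolmogorov equation, (2) and idempotency now give
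$$C^\#(M)=C^\#(M_1)*\dots*C^\#(M_N)=E_{\mathcal P_0}*E_{\mathcal P_1}*\dots*E_{\mathcal P_N}.\qquad ∎$$

We can now describe the closed semigroup generated by $\mathcal E$.

**Theorem 3.6.** *For a $2$-copula $C$, the following are equivalent:*

1. *$C$ is a uniform limit of finite Markov products of stochastically monotone idempotent copulas.*
2. *$C$ is totally positive.*

*Proof.* Theorem 2.1(1) and Lemma 3.4 show that the first assertion implies the second.

Conversely, let $C\in\mathcal C^{TP}$ and $M=(\mu_C(H_i\times H_j))$, where $H_1<\dots<H_n$ is the partition into equal intervals. Then $d_\infty(C,C^\#(M))\le 2/n$. By Theorem 2.2(2), $M$ is a limit of invertible totally nonnegative matrices, which we may normalize to have total sum one. Proposition 3.5 and the continuity of $C^\#$ complete the proof. ∎

## 4. Totally positive factors of Gaussian copulas

Proposition 3.5 provides a dense subset of $\mathcal C^{TP}$ whose elements split completely into idempotents. Gaussian copulas behave very differently.

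**Theorem 4.1.** *Let $\rho\in(0,1]$ and $A,B\in\mathcal C^{TP}$. Then $A*B=G_\rho$ if and only if $A=G_\alpha$ and $B=G_\beta$ for some $\alpha,\beta\in[\rho,1]$ with $\alpha\beta=\rho$.*

The proof rests on two lemmas about sign changes. A factor cannot create sign changes, so it must preserve their number whenever the whole product does. This will force the conditional moment generating functions of the factor to be free of zeros.

For a real function $f$ on $\Omega\subset\mathbb R$, we call points $z_0<\dots<z_k$ of $\Omega$ *alternating* if the values $f(z_j)$ are nonzero and consecutive values have opposite signs. Let $S_\Omega(f)$ be the supremum of such $k$, with $S_\Omega(0)=0$. For $f\in L^1([0,1])$, define $S(f)$ in the same way, using intervals $I_0<\dots<I_k$ and the numbers $\int_{I_j}f\,\mathrm d\lambda$.

If $\Omega\subset(0,1)$ has full measure and consists of Lebesgue points of $f$, then
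$$S(f)=S_\Omega(f). \tag{3}$$
Indeed, alternating points can be enlarged to small intervals. Conversely, an interval with nonzero integral contains a point of $\Omega$ at which $f$ has the sign of that integral.

The first lemma is the classical variation diminishing property (Karlin, 1968), in a form that requires no density.

**Lemma 4.2.** *If $C\in\mathcal C^{TP}$, then $S(T_Cf)\le S(f)$ for all $f\in L^1([0,1])$.*

*Proof.* Suppose the integrals of $T_Cf$ over $I_0<\dots<I_k$ alternate in sign. For large $n$, so do the numbers
$$\int_{I_i}T_CT_{E^{(n)}}f\,\mathrm d\lambda=n\sum_{j=1}^n\mu_C(I_i\times H_j)\int_{H_j}f\,\mathrm d\lambda,$$
where $H_1<\dots<H_n$ are the intervals of $E^{(n)}$. By Theorem 2.2(1), the integrals of $f$ over the $H_j$ change sign at least $k$ times. ∎

The second lemma is the key step. The passage from real-rooted pencils to polynomials with nonreal zeros is borrowed from the theory of operators preserving real-rootedness; see Pólya and Schur (1914) and Borcea and Brändén (2009). In our situation the images need not be polynomials, or even continuous.

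**Lemma 4.3.** *Let $L$ be a linear map from the real polynomials to the real functions on a set $\Omega\subset\mathbb R$, with $L1=1$. Suppose that for every nonconstant polynomial $q$,*

1. *$S_\Omega(Lq)\le\deg q$, and*
2. *equality holds if all zeros of $q$ are real and simple.*

*Then the complex-linear extension of $L$ satisfies $L[(x-w)^n](z)\ne0$ for all $z\in\Omega$, $n\ge2$ and $w\in\mathbb C\setminus\mathbb R$.*

*Proof.* Fix $n$ and $w$. For $\theta\in\mathbb R$, consider the real polynomial given on $\mathbb R$ by
$$q_\theta(x)=\operatorname{Re}\big(e^{i\theta}(x-w)^n\big)=|x-w|^n\cos\big(\theta+n\arg(x-w)\big).$$
As $x$ runs through $\mathbb R$, the argument of the cosine runs strictly monotonically through an open interval of length $n\pi$ with endpoint $\theta$. Thus $q_\theta$ has exactly $n$ distinct real zeros if $\cos\theta\ne0$, and exactly $n-1$ otherwise. Its coefficient of $x^n$ is $\cos\theta$. Hence $q_\theta$ has degree $d(\theta)\in\{n-1,n\}$, and all its zeros are real and simple.

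Suppose now that $L[(x-w)^n](z_*)=0$ for some $z_*\in\Omega$. The functions $f_\theta=Lq_\theta$ satisfy
$$f_\theta(z_*)=0,\qquad S_\Omega(f_\theta)=d(\theta),\qquad f_{\theta+\pi}=-f_\theta,$$
and $f_\theta(z)$ is continuous in $\theta$ for each $z$. Let $k^-(\theta)$ and $k^+(\theta)$ be the largest numbers of alternating points of $f_\theta$ to the left and to the right of $z_*$. An alternating sequence cannot contain $z_*$, so
$$k^-(\theta)+k^+(\theta)\ge d(\theta)+1.$$

If $k^-(\theta)>0$, all longest alternating sequences on the left end with the same sign $\sigma^-(\theta)$. Otherwise, the later of two endpoints with opposite signs could be appended to the other sequence. Likewise, if $k^+(\theta)>0$, all longest alternating sequences on the right start with the same sign $\sigma^+(\theta)$.

We claim that
$$k^\pm(\theta)>0,\qquad \sigma^-(\theta)=-\sigma^+(\theta),\qquad k^-(\theta)+k^+(\theta)\in\{n,n+1\}. \tag{4}$$
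Choose a longest sequence on each side and insert $z_*$ between them. If one of the first two assertions fails, then $f_\theta$ has the same sign $\sigma$ at the one or two neighbours of $z_*$. For small $\varepsilon>0$, all chosen points, including $z_*$, are then alternating for
$$f_\theta-\sigma\varepsilon=L(q_\theta-\sigma\varepsilon).$$
There are at least $d(\theta)+2$ of them, contrary to the first hypothesis. So the first two assertions hold. The two sequences therefore join to a single alternating sequence for $f_\theta$, which gives $k^-(\theta)+k^+(\theta)=d(\theta)+1$. This proves (4).

For $\theta'$ close to $\theta$, the function $f_{\theta'}$ has the same signs as $f_\theta$ on both sequences. Hence $k^\pm(\theta')\ge k^\pm(\theta)$. By (4), the sum increases by at most one, so on at least one side the old sequence is still a longest one. The sign belonging to that side is unchanged, and by (4) so is the other.

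Thus $\sigma^-$ is locally constant on $\mathbb R$, and hence constant. This contradicts $\sigma^-(\theta+\pi)=-\sigma^-(\theta)$. ∎

*Proof of Theorem 4.1.* Only necessity requires proof. Let $(Z,V)\sim B$ and $Y=\Phi^{-1}(V)$, and let $\nu_z$ be the conditional law of $Y$ given $Z=z$. Choose $\Omega\subset(0,1)$ of full measure such that

- $\int e^{y^2/4}\,\nu_z(\mathrm dy)<\infty$ for all $z\in\Omega$;
- every point of $\Omega$ is a Lebesgue point of each function $z\mapsto\int y^k\,\nu_z(\mathrm dy)$, $k\ge0$;
- $\nu_z$ is stochastically dominated by $\nu_{z'}$ for all $z<z'$ in $\Omega$.

The first two properties can be arranged because $\mathbb Ee^{Y^2/4}<\infty$. For the third, recall that $B$ is stochastically increasing, apply $\nu_z((-\infty,y])=\partial_1B(z,\Phi(y))$ for rational $y$, and use right continuity in $y$.

*Step 1: an operator satisfying Lemma 4.3.* Put $c=(1-\rho^2)/\rho^2$ and define polynomials $h_k$ of degree $k$ by
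$$\sum_{k=0}^\infty h_k(y)\frac{w^k}{k!}=\exp\Big(\frac{wy}{\rho}-\frac{cw^2}{2}\Big). \tag{5}$$
The sum of the absolute values of the terms is at most $\exp(|wy|/\rho+c|w|^2/2)$. We may therefore integrate (5) termwise against normal laws and against $\nu_z$ for $z\in\Omega$. For standard normal $N$, comparing coefficients gives
$$\mathbb E\,h_k\big(\rho x+\sqrt{1-\rho^2}\,N\big)=x^k. \tag{6}$$

For $q=\sum_k a_kx^k$, set $\tilde q=\sum_k a_kh_k$ and
$$Lq(z)=\int\tilde q\,\mathrm d\nu_z,\qquad z\in\Omega.$$
Then $L1=1$, and $Lq$ is a version of $T_B(\tilde q\circ\Phi^{-1})$. By (6),
$$T_A(Lq)=T_{G_\rho}(\tilde q\circ\Phi^{-1})=q\circ\Phi^{-1}.$$
Applying Lemma 4.2 to $A$ and to $B$, and using (3), we obtain for nonconstant $q$
$$S(q\circ\Phi^{-1})\le S_\Omega(Lq)\le S(\tilde q\circ\Phi^{-1})\le\deg q.$$
If all zeros of $q$ are real and simple, the left-hand side equals $\deg q$. Thus Lemma 4.3 applies.

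*Step 2: the conditional laws are normal.* Fix $z\in\Omega$. By (5),
$$\Psi(w):=\sum_{k=0}^\infty L[x^k](z)\frac{w^k}{k!}=e^{-cw^2/2}\int e^{wy/\rho}\,\nu_z(\mathrm dy)$$
is entire and positive on $\mathbb R$. Consider its rescaled Jensen polynomials
$$\Psi_n(w):=L\Big[\Big(1+\frac{wx}{n}\Big)^n\Big](z)=\sum_{k=0}^n\frac{n!}{(n-k)!\,n^k}\,L[x^k](z)\frac{w^k}{k!}.$$
The additional coefficients lie in $[0,1]$ and tend to one, so $\Psi_n\to\Psi$ locally uniformly.

For nonreal $w$ we have $(1+wx/n)^n=(w/n)^n(x+n/w)^n$, and Lemma 4.3 gives $\Psi_n(w)\ne0$ for $n\ge2$. By Hurwitz's theorem, $\Psi$ has no zeros in the open upper and lower half-planes. Hence it has no zeros at all.

We conclude as in Cramér's proof. The entire function $w\mapsto\int e^{wy}\,\nu_z(\mathrm dy)$ has no zeros. Its order is at most two, because $|wy|\le|w|^2+y^2/4$. By Hadamard's factorization theorem, it is the exponential of a polynomial of degree at most two. Thus $\nu_z$ is normal, with some mean $m(z)$ and some standard deviation $s(z)\ge0$.

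*Step 3: identification of the factors.* For $z<z'$ in $\Omega$, comparing the quantiles of $\nu_z$ and $\nu_{z'}$ gives
$$m(z)+s(z)t\le m(z')+s(z')t\qquad\text{for all }t\in\mathbb R.$$
So $s$ is constant and $m$ is nondecreasing. It follows that
$$e^{-t^2/2}=\mathbb Ee^{itY}=e^{-s^2t^2/2}\,\mathbb Ee^{itm(Z)}.$$
Hence $s\le1$, and $m(Z)$ is centred normal with standard deviation $\beta=\sqrt{1-s^2}$. Since $Z$ is uniform and $m$ is nondecreasing, $m=\beta\Phi^{-1}$ almost everywhere. This means $B=G_\beta$.

The same argument applied to $B^\top*A^\top=G_\rho$ gives $A=G_\alpha$ for some $\alpha\in[0,1]$. Finally, $G_{\alpha\beta}=G_\rho$ yields $\alpha\beta=\rho$. ∎

The hypothesis cannot be weakened to any finite order, even for one of the two factors. In particular, stochastic monotonicity of the factors is not sufficient.

**Proposition 4.4.** *For all $\rho\in(0,1)$ and integers $r\ge2$, there are a totally positive copula $A$ and a non-Gaussian copula $B$, totally positive of order $r$, with $A*B=G_\rho$.*

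*Proof.* Let $\Lambda(t)=\cos^rt$ for $|t|<\pi/2$ and $\Lambda(t)=0$ otherwise. The kernel $\Lambda(z-y)$ has nonnegative minors up to order $r$ (Schoenberg, 1955; see also Khare, 2020, Theorem 1.5). With $\gamma$ and $\kappa$ as in (1), put $\ell(x)=\int e^{\kappa xt}\Lambda(t)\,\mathrm dt$ and consider
$$\frac{\gamma(x)}{\ell(x)}\,e^{\kappa xz}\,\Lambda(z-y)\,\gamma(y).$$
Integration over $z$ gives (1). So this is the density of a Markov chain $X,Z,Y$ in which $(X,Y)$ has the copula $G_\rho$.

By Example 3.2, the copula $A$ of $(X,Z)$ is totally positive, and the copula $B$ of $(Z,Y)$ is totally positive of order $r$. The copula $B$ is absolutely continuous. Since $|Z-Y|\le\pi/2$, its density vanishes on a nondegenerate rectangle. Hence $B$ is not Gaussian. ∎

A change of measure extends Theorem 4.1 to an infinite-dimensional family. We call a copula *tilted Gaussian* if it belongs to a pair $(X,Y)$ with density
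$$f(x)\,e^{\kappa xy}\,g(y),\qquad \kappa>0,\quad f,g:\mathbb R\to(0,\infty)\text{ Borel}. \tag{7}$$
This includes $G_\rho$ for $0<\rho<1$. Densities of this form arise in Schrödinger's problem, or entropic optimal transport with quadratic cost; see Léonard (2014). All their totally positive factorizations come from the Brownian bridge.

**Theorem 4.5.** *Let $(X,Y)$ have the density (7) and the copula $C$. With an independent standard normal variable $N$, put*
$$Z_t=(1-t)X+tY+\sqrt{t(1-t)/\kappa}\;N,\qquad t\in[0,1].$$
*Two copulas $A$ and $B$ are totally positive and satisfy $A*B=C$ if and only if they are the copulas of $(X,Z_t)$ and $(Z_t,Y)$ for some $t\in[0,1]$.*

*Proof.* Sufficiency is clear for $t\in\{0,1\}$. For $0<t<1$, the density of $(X,Z_t,Y)$ has the form
$$f_t(x)\,e^{\kappa xz/t}\,e^{-\kappa z^2/(2t(1-t))}\,e^{\kappa zy/(1-t)}\,g_t(y) \tag{8}$$
with $f_t,g_t>0$, since the terms in $xy$ cancel. The three variables thus form a Markov chain, and Example 3.2 applies to both steps.

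For necessity, realize the factorization by a Markov chain $X,Z,Y$ under a measure $\mathbb P$, with $Z$ uniform. Choose $\rho\in(0,1)$ with $\rho/(1-\rho^2)=\kappa$, and put
$$\mathrm d\mathbb Q=\varphi(X)\psi(Y)\,\mathrm d\mathbb P,\qquad \varphi=\gamma/f,\quad\psi=\gamma/g.$$
Then $\mathbb Q$ is a probability measure equivalent to $\mathbb P$. Under $\mathbb Q$, the pair $(X,Y)$ has the density (1), and $X,Z,Y$ is still a Markov chain. The law of $(X,Z)$ is multiplied by $\varphi(x)\,\mathbb E_{\mathbb P}(\psi(Y)\mid Z=z)$, and similarly for $(Z,Y)$.

Multiplying a totally positive measure by a nonnegative function of each variable preserves total positivity, provided the result is finite. For step functions this follows from the multilinearity of the determinant. It extends to bounded functions by bounded convergence, and to all others by truncation.

The $\mathbb Q$-distribution function $F$ of $Z$ is continuous and strictly increasing on $[0,1]$. Put $Z^*=\Phi^{-1}(F(Z))$. By Theorem 4.1, $X,Z^*,Y$ is a Gaussian Markov chain under $\mathbb Q$, with consecutive correlations $\alpha$ and $\beta$ satisfying $\alpha\beta=\rho$. Given $(X,Y)$, the variable $Z^*$ is therefore normal with mean $aX+bY$ and variance $ab/\kappa$, where
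$$a=\frac{\alpha(1-\beta^2)}{1-\rho^2},\qquad b=\frac{\beta(1-\alpha^2)}{1-\rho^2},\qquad a+b>0.$$
This conditional law is the same under $\mathbb P$, because $\mathrm d\mathbb Q/\mathrm d\mathbb P$ depends only on $(X,Y)$. Hence $(X,Z^*/(a+b),Y)$ has the $\mathbb P$-law of $(X,Z_t,Y)$ with $t=b/(a+b)$. Strictly increasing transformations do not change copulas, so the assertion follows. ∎

## 5. Infinite products and diffusions

We now return to exact products of idempotents. The following monotone construction is essentially that of Boubel and Juillet (2022).

Let $(E_i)_{i\in\mathcal I}$ be a family in $\mathcal E$ indexed by an arbitrary totally ordered set. For a finite subset of $\mathcal I$, form the product of the corresponding factors in their given order, the empty product being $C^+$.

Inserting a further factor can only decrease this product. Indeed, for $A,B\in\mathcal C^{TP}$ we have $E_i*B\le B$ by Theorem 2.1(2). Since $\partial_2A(u,\cdot)$ is nonnegative and decreasing, Hardy's lemma (Bennett and Sharpley, 1988, Chapter 2, Proposition 3.6) gives $A*E_i*B\le A*B$.

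The finite products therefore form a decreasing net. We call its limit, which lies in $\mathcal C^{TP}$, the *ordered product* of the family. By joint continuity, for each $i$ it equals $A*E_i*B$, where $A$ and $B$ are the ordered products over the indices before and after $i$.

**Corollary 5.1.** *Suppose a tilted Gaussian copula equals $A*E*B$ with $A,B\in\mathcal C^{TP}$ and $E\in\mathcal E$. Then $E=C^+$. In particular, every tilted Gaussian copula is a limit of finite products of elements of $\mathcal E$, but none is an ordered product of them.*

*Proof.* By Theorem 4.5, $E*B$ is the copula of some pair $(Z_t,Y)$. The conditional laws of $Y$ given $Z_t=z$ are distinct for distinct $z$. For $t<1$ they form a nondegenerate exponential family by (7) or (8), and for $t=1$ they are point masses. But the conditional laws of $E*B$ are constant on each interval of $E$. Hence $E$ has no intervals.

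An ordered product equal to a tilted Gaussian copula could thus contain only the factor $C^+$. It would then equal $C^+$, which has no density. The approximation statement is Theorem 3.6. ∎

The positivity of $f$ and $g$ on the whole line cannot be dropped.

**Example 5.2.** Suppose $(X,Y)$ has a density $f(x)e^{\kappa xy}g(y)$ on $(0,\infty)^2$, with $\kappa>0$. The expansion $e^{\kappa xy}=\sum_k\kappa^kx^ky^k/k!$ defines an integer-valued variable $K$ such that $X,K,Y$ is a Markov chain. With independent uniform variables $\eta$ and $\eta'$, the variables $X,K+\eta,K+\eta',Y$ also form a Markov chain. Its outer steps are totally positive by Example 3.2, since $x^{\lfloor z\rfloor}=e^{\lfloor z\rfloor\log x}$. The copula of its middle step lies in $\mathcal E\setminus\{C^+\}$.

**Remark 5.3.** By Proposition 3.5 and Corollary 5.1, the ordered products form a dense proper subset of $\mathcal C^{TP}$. We do not have an intrinsic description of this subset.

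Our last application concerns processes in continuous time. We use a definition in the spirit of Lowther (2009), which requires neither time homogeneity nor a stochastic differential equation.

**Definition 5.4.** A real process $(X_t)_{t\in[0,1]}$ with natural filtration $(\mathcal F_t)$ is a *diffusion* if it has continuous paths and is strong Markov in the following sense. For every $t$ and every bounded Borel function $g$, there is a bounded Borel function $\hat g$ such that
$$\mathbb E(g(X_t)\mid\mathcal F_\tau)=\hat g(\tau,X_\tau)$$
for all stopping times $\tau\le t$.

We may and do take $\hat g(t,\cdot)=g$. The distribution function $F_t$ of $X_t$ may have jumps, so we use the distributional transform
$$U_t=F_t(X_t-)+\eta_t\,\big(F_t(X_t)-F_t(X_t-)\big), \tag{9}$$
where the $\eta_t$ are uniform, independent of each other and of the process. Then $U_t$ is uniform and $X_t=F_t^{-1}(U_t)$ almost surely (Rüschendorf, 2009). For $s<t$, let $C_{s,t}$ be the copula of $(U_s,U_t)$.

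The next lemma is the argument of Karlin and McGregor (1959), adapted to this setting.

**Lemma 5.5.** *For a diffusion, every $C_{s,t}$ is totally positive, and $C_{r,t}=C_{r,s}*C_{s,t}$ for $r<s<t$. Moreover, for $f\in L^1([0,1])$, the function $T_{C_{s,t}}f$ is almost everywhere constant on each interval $(F_s(x-),F_s(x))$.*

*Proof.* The conditional law of $U_t$ given $\mathcal F_s$, $\eta_r$ and $\eta_s$ depends only on $X_s=F_s^{-1}(U_s)$. This proves the last two assertions.

Fix intervals $I_1<\dots<I_m$ and $J_1<\dots<J_m$. Let
$$a_i(x)=\mathbb P(U_s\in I_i\mid X_s=x),\qquad g_j(x)=\mathbb P(U_t\in J_j\mid X_t=x),$$
in the versions given by (9). For $x<x'$ we have $F_t(x)\le F_t(x'-)$, so $g_j(x)g_{j'}(x')>0$ implies $j\le j'$. Consequently,
$$\det(g_j(x_i))=\prod_ig_i(x_i)\ge0\qquad\text{for }x_1<\dots<x_m.$$
In the same way, $\prod_ia_i(x_i)>0$ implies $x_1\le\dots\le x_m$.

Let $X^1,\dots,X^m$ be independent copies of the process. Let $\tau$ be the first time in $[s,t]$ at which two of them meet, with $\tau=t$ if there is none. Then
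$$\begin{aligned}\det\big(\mu_{C_{s,t}}(I_i\times J_j)\big)&=\mathbb E\Big[\prod_ia_i(X^i_s)\,\det\big(g_j(X^i_t)\big)\Big]\\&=\mathbb E\Big[\prod_ia_i(X^i_s)\,\det\big(\hat g_j(\tau,X^i_\tau)\big)\Big].\end{aligned}$$
To obtain the second equality, expand the determinant and replace one factor at a time. When all paths except $X^i$ are held fixed, $\tau$ is a stopping time for $X^i$, and all remaining factors are measurable at that time. So Definition 5.4 and Fubini's theorem apply.

If two paths meet, the last determinant has two equal rows. If none meet and $\prod_ia_i(X_s^i)>0$, then $\tau=t$, and $X^1_t<\dots<X^m_t$ by continuity. The integrand is therefore nonnegative. ∎

**Theorem 5.6.** *Let $(X_t)_{t\in[0,1]}$ be a diffusion such that $X_0$ and $X_1$ have continuous distribution functions and the copula $G_\rho$, where $0<\rho<1$. Then every $F_t$ is continuous. Moreover, there is a continuous nondecreasing function $\vartheta$ with $\vartheta(0)=1$ and $\vartheta(1)=\rho^{-2}$ such that $(X_t)$ has the same finite-dimensional distributions as*
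$$F_t^{-1}\Big(\Phi\big(W_{\vartheta(t)}/\sqrt{\vartheta(t)}\big)\Big),\qquad t\in[0,1],$$
*where $W$ is a standard Brownian motion.*

*Proof.* Let $0<t<1$. By Lemma 5.5 and Theorem 4.1, there is $\alpha(t)\in[\rho,1]$ with $C_{0,t}=G_{\alpha(t)}$ and $C_{t,1}=G_{\rho/\alpha(t)}$. The function
$$T_{C_{t,1}}\Phi^{-1}=\frac{\rho}{\alpha(t)}\,\Phi^{-1}$$
is not constant on any interval. By Lemma 5.5, $F_t$ has no jumps.

Put $\alpha(0)=1$ and $\alpha(1)=\rho$. For $0<s<t$, Theorem 4.1 applied to $G_{\alpha(t)}=G_{\alpha(s)}*C_{s,t}$ shows that $\alpha(t)\le\alpha(s)$ and
$$C_{s,t}=G_{\alpha(t)/\alpha(s)}.$$
The law of $(X_0,X_t)$ is weakly continuous in $t$ and has continuous margins. Its copula, and hence $\alpha$, is therefore continuous in $t$.

Set $\vartheta=\alpha^{-2}$. The process $\Phi^{-1}(F_t(X_t))$ is Markov, because its value at each time determines $X_t$ almost surely. Its two-dimensional laws are standard normal with correlations $\sqrt{\vartheta(s)/\vartheta(t)}$ for $s<t$. The same holds for the Markov process $W_{\vartheta(t)}/\sqrt{\vartheta(t)}$. Markov processes with the same two-dimensional laws have the same finite-dimensional distributions, and applying $F_t^{-1}$ gives the assertion. ∎
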